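# Minimal MeDIL Causal Models Generate the Whole Distribution up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum edge clique cover of a dependency graph $D$ gives a smallest latent causal model with that pattern of pairwise dependencies. We show that the same model generates the entire joint distribution when the dependence is weak enough, and we determine how weak it must be. For measurements with $k$ values, the threshold is $k^{-\theta(D)}$ up to logarithmic factors, where $\theta(D)$ is an explicit function of distances in $D$. This holds for every graph, and no faithful model attains a better exponent, however many latent variables it has. The threshold stays bounded away from zero as $k$ grows exactly when $D$ has no induced path or cycle on four vertices. For continuous measurements, $\theta(D)$ is the critical order of smoothness.

## 1 INTRODUCTION

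Scientists often observe effects in order to learn about causes that they cannot observe. Questionnaire items, for example, are usually taken to have no influence on one another, so any dependence between them must come from hidden common causes. One would like the smallest system of such causes that accounts for the data.

Markham and Grosse-Wentrup (2020) formalized this setting with measurement dependence inducing latent (MeDIL) causal models, or MCMs. Their main result, Proposition 7, builds a minimal MCM (minMCM) from a minimum edge clique cover (ECC) of the undirected dependency graph (UDG). The guarantee is that the model makes the right pairs of measurements dependent. It does not say that any choice of mechanisms yields the observed distribution, and sometimes none does. We strengthen the guarantee to exact equality of joint distributions, and find the range of dependence over which this is possible.

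Section 2 gives the definitions and decomposes a distribution into interactions. Section 3 states and proves the main result and derives its consequences for minimality. Section 4 turns the construction into an algorithm. Section 5 applies the result to particular graphs and to continuous measurements, and Section 6 discusses what remains open.

### 1.1 RELATED WORK

Textor et al. (2015) had already linked ECCs to the number of auxiliary vertices needed to explain a pattern of marginal independence. Later work on measurement models concentrates on identifying the latent graph (Markham et al., 2023; Kim and Zhou, 2026). The identifiability theorem of Markham et al. (2023) assumes that a minMCM generates the data, which is the property we study.

The closest general result is due to Evans (2018). For discrete variables, he shows that a hidden variable model has the same dimension as the model defined by its equality constraints. Renou et al. (2019, Proposition 1) show that three measurements with pairwise latents generate a ball around the uniform distribution. Becsi and Hoban (2026) obtain every Markov distribution on a tree by allowing negative probabilities. These results do not determine how far from independence a model with true probabilities can reach.

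Quantitative results are known for Bell scenarios (Degorre et al., 2008; Amr et al., 2019). The bipartite Bell scenario corresponds to a path on four vertices (Fritz, 2012), and our exponent $1/2$ for that path reflects the familiar $k^{-1/2}$ bias of random XOR games. To our knowledge, the exponent for general graphs is new, as is the smoothness threshold.

The proofs borrow several tools. The construction uses the interactions of Streitberg (1990), the sine transformation of Krivine (1979), and a superposition of rare events like that of Renou et al. (2019). The converse subsamples the latents, in the spirit of the randomness compression of Uchibori et al. (2026). Its rate comes from the multi-index Monte Carlo method (Haji-Ali et al., 2016), combined with the standard uncrossing of cuts (e.g., Svitkina and Tardos, 2004).

## 2 DISTRIBUTIONS OF MEDIL CAUSAL MODELS

Let $D$ be a graph on a set $V$ of $n$ vertices, which index measurements $M=(M_v)_{v\in V}$. All state spaces are standard Borel. A set $S\subseteq V$ is *connected* if the induced graph $D[S]$ is. The UDG of a distribution joins two measurements when they are dependent.

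**Definition 1 (MCM over a graph).** An *MCM* is a DAG on latent and measurement vertices in which every latent has a child, and every measurement has a parent but no child. It is *over $D$* if two distinct measurements have a common ancestor exactly when they are adjacent in $D$. It *generates* $P$ if $M\sim P$ for some choice of each variable as a measurable function of its parents and its own independent noise. The latent state spaces are unrestricted.

An MCM that is observationally consistent with a distribution and measurement-faithful to it is over its UDG. Every ECC gives an MCM over $D$, with one latent pointing to the members of each clique. We cover isolated vertices by singletons.

Write $\mu_v$ for the marginals of $P$ and $\mu_S=\bigotimes_{v\in S}\mu_v$. Let $p_S$ be the density of $M_S$ with respect to $\mu_S$, and let $p=p_V$. We assume that $p$ exists and is bounded, which is automatic on finite state spaces. Norms $\|\cdot\|_\infty$ are essential suprema.

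**Definition 2 (Radius).** $P$ is *Markov to $D$* if $M_A$ and $M_B$ are independent whenever $A,B$ are disjoint and no edge joins them. For $k\ge2$ and an MCM $\mathcal G$ over $D$, the *radius* $\rho_k(\mathcal G)$ is the supremum of the $\varepsilon\in[0,1]$ with the following property: $\mathcal G$ generates every $P$ on $[k]^V$ that has UDG $D$, is Markov to $D$, and satisfies $\|p-1\|_\infty\le\varepsilon$.

**Example 3 (A minMCM that misses the distribution).** Let $D$ be a triangle with three further vertices, each joined to both ends of a different side. The three outer triangles form the unique ECC with fewest cliques. Put an independent fair bit on each of the four triangles, and let each measurement record the bits of the triangles containing it.

If the minMCM generated this distribution, the inner measurements could produce a common fair bit from pairwise latents. Such latents force $P(a,b,c)\le\sqrt{P(a)P(b)P(c)}$ (Finner, 1992; Renou et al., 2019). This is a contradiction, since $1/2>2^{-3/2}$.

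Some restriction on $P$ is therefore needed. The next proposition lets us treat all MCMs over $D$ together.

**Proposition 4.** *Let $\mathcal G$ be an MCM over $D$.*

1. *Place independent variables on the edges of $D$. If each $M_v$ is a function of its own noise and the variables on the edges at $v$, then $\mathcal G$ generates the law of $M$.*
2. *Suppose $\mathcal G$ generates $P$. Then $P$ is Markov to $D$. Moreover, if $C_1,\dots,C_m$ are the maximal cliques of $D[S]$, we can write $M_v=f_v(\lambda_i:v\in C_i)$ for $v\in S$, with $\lambda_1,\dots,\lambda_m$ independent.*

*Proof.* For 1, include the variable of the edge $uv$ in the noise of a common ancestor of $u$ and $v$, and let every latent record its noise and its parents.

For 2, each measurement is a function of the noise variables of itself and its ancestors. The measurements reached by one noise variable form a clique. Hence disjoint sets with no edge between them use disjoint sets of noise variables. Assign each noise variable that reaches $S$ to a $C_i$ containing all the vertices of $S$ that it reaches, and let $\lambda_i$ collect those assigned to $C_i$. ∎

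**Definition 5 (Interactions).** The *interactions* $\kappa_S(x_S)$, for nonempty $S\subseteq V$, are defined recursively by

$$p_S=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_B,\tag{1}$$

where $\mathcal P$ runs over the partitions of $S$. In particular $\kappa_{\{v\}}=1$. For $0<\eta\le1$, the *noisy version* $P^\eta$ is obtained by independently keeping each measurement with probability $\eta$ and otherwise redrawing it from its marginal.

Let $E_v$ denote integration over $x_v$ against $\mu_v$. A function of $x_S$ is *centered* if $E_v$ annihilates it for every $v\in S$.

**Proposition 6.** *Let $P$ be Markov to $D$, and let $s=|S|\ge2$.*

1. *$\kappa_S$ is centered, and it vanishes if $S$ is disconnected. Conversely, fix marginals and bounded functions $\kappa_S$ with these two properties. If (1) gives $p_V\ge0$, they are the interactions of a distribution Markov to $D$.*
2. *If $\|p-1\|_\infty\le\varepsilon\le1$, then $\|\kappa_S\|_\infty\le(2s)^s\varepsilon$.*
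3. *$P^\eta$ has interactions $\eta^s\kappa_S$. It determines $P$, and it has the same marginals and unconditional independencies as $P$.*

*Proof.* For 1, apply $E_v$ to (1). The left side becomes $p_{S\setminus v}$, as does the sum over the partitions in which $v$ is a singleton. By induction, every other term except $E_v\kappa_S$ vanishes. So $E_v\kappa_S=0$.

If $S=A\sqcup B$ with $A,B$ nonempty and not joined by an edge, the partitions refining $\{A,B\}$ already contribute $p_Ap_B=p_S$. Every other partition has a disconnected block, so $\kappa_S=0$ by induction.

Conversely, integrating out $x_v$ removes exactly the terms in which $v$ is not a singleton. Thus $p_V$ integrates to one and (1) gives all its marginals. These factorize over sets not joined by an edge.

For 2, Möbius inversion gives

$$\kappa_S=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\,\Big(\prod_{B\in\mathcal P}p_B-1\Big),\tag{2}$$

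where we may subtract $1$ because the coefficients sum to zero. Each bracket has absolute value at most $(1+\varepsilon)^s-1\le2^s\varepsilon$. The absolute coefficients sum to at most the number of ordered partitions, which is at most $s^s$.

For 3, the noise acts on $p$ by the product over $v$ of the invertible operators $\eta I+(1-\eta)E_v$. Such a product preserves and reflects factorizations. Its effect on (1) follows from centering. ∎

## 3 EDGE CLIQUE COVERINGS AS EXACT MODELS

**Definition 7 (Exponent and load).** For connected $S$ with $|S|\ge2$, let $d_S$ be the distance in $D[S]$. Put

$$\theta_S=\frac12\min_{r\in S}\sum_{u\in S\setminus r}\big(d_S(r,u)-1\big),\qquad\theta(D)=\max_S\theta_S .$$

The *load* of a distribution $P$ on $[k]^V$ is

$$\Lambda(P)=\max_{v\in V}\sum_{S\ni v}\big(k^{\theta_S}\|\kappa_S\|_\infty\big)^{1/|S|}.$$

In both formulas $S$ runs over connected sets of size at least two. If there are none, $\theta(D)=\Lambda(P)=0$.

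**Proposition 8 (Main result).** *Let $D$ be any graph on $n$ vertices, let $k\ge2$, and let $\mathcal G$ be any MCM over $D$, for instance the one given by a minimum ECC.*

1. *Let $P$ on $[k]^V$ be Markov to $D$. Then $\mathcal G$ generates $P^\eta$ for every $\eta\in(0,1]$ with $\eta\Lambda(P)\le1/\pi$. In particular, it generates $P$ itself if $\Lambda(P)\le1/\pi$.*
2. *There is a constant $C$, depending only on $D$, such that*
$$(\pi n2^n)^{-n}\,k^{-\theta(D)}\ \le\ \rho_k(\mathcal G)\ \le\ C(\log_2k)^C\,k^{-\theta(D)}.$$

We prove part 1 and the lower bound in Section 3.1, and the upper bound in Section 3.2. Throughout, $S$ is connected and $s=|S|\ge2$.

### 3.1 CONSTRUCTING THE MECHANISMS

The first step encodes an arbitrary function in the mean of a product of locally computed signs.

**Proposition 9.** *Let $Y=(Y_v)_{v\in S}$ have independent coordinates with at most $k$ values each, and let $|h|\le1$. There are random signs $\zeta_v\in\{\pm1\}$ such that the pairs $(Y_v,\zeta_v)$ have the form in Proposition 4(1) and, for nonempty $A\subseteq S$,*

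$$\mathbb E\Big[\prod_{v\in A}\zeta_v\,\Big|\,Y\Big]=\begin{cases}(2/\pi)^s\,k^{-\theta_S}\,h(Y)&\text{if }A=S,\\0&\text{otherwise.}\end{cases}$$

*If $\theta_S=0$, the $Y_v$ may have arbitrary state spaces.*

*Proof.* Regard the $Y_v$ as $[k]$-valued. Take a root $r$ attaining $\theta_S$ and a shortest-path spanning tree of $D[S]$ from $r$. Let $\operatorname{de}(u)$ be the set of proper descendants of $u$, and let $K_u=k^{|\operatorname{de}(u)|}$. A vertex $u\ne r$ has $d_S(r,u)-1$ proper ancestors other than $r$, so

$$\prod_{c\ne r}\sqrt{K_c}=k^{\theta_S}.\tag{3}$$

On the edge from $c\neq r$ to its parent, place three independent objects: $Y_c$, a uniform sign $\tau_c$, and a standard Gaussian vector $Z_c$ indexed by $[k]^{\operatorname{de}(c)}\sqcup\{*\}$. The variable $Y_r$ is private to $r$.

For $\varphi:[k]^{\operatorname{de}(c)}\to[-1,1]$, put $a_y=\sin(\varphi(y)/\sqrt{K_c})$, so that $\sum_ya_y^2\le1$. Define

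$$R_c\varphi=\operatorname{sgn}\Big(\sum_ya_yZ_c(y)+\big(1-\textstyle\sum_ya_y^2\big)^{1/2}Z_c(*)\Big).$$

By Sheppard's formula, the product of the signs of two jointly Gaussian standard variables with correlation $a$ has mean $(2/\pi)\arcsin a$. Hence

$$\mathbb E\big[R_c\varphi\cdot\operatorname{sgn}Z_c(y)\big]=\frac{2}{\pi\sqrt{K_c}}\,\varphi(y).\tag{4}$$

Each vertex $u$ holds a function $h_u$ on $[k]^{\operatorname{de}(u)}$. At the root it is $h_r=(2/\pi)h(Y_r,\cdot)$, and elsewhere it is $h_u=\operatorname{sgn}Z_u(\cdot)$. The arguments of $h_u$ consist of one coordinate for each child $c$, and one block $\operatorname{de}(c)$ for each child $c$.

The vertex $u$ first substitutes $Y_c$ for the coordinate of each child. It then applies $R_c$ to the (possibly empty) block $\operatorname{de}(c)$, one child at a time, treating the remaining blocks as parameters. All intermediate values lie in $[-1,1]$, and the result is a sign $t_u$. At a leaf, $t_u$ is the single value of $h_u$.

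Let $T_u=t_u\prod_{w\in\operatorname{de}(u)}t_w$. We claim that

$$\mathbb E[T_u\mid Y,Z_u]=h_u(Y_{\operatorname{de}(u)})\prod_{c\in\operatorname{de}(u)}\frac{2}{\pi\sqrt{K_c}},$$

with $Z_u$ omitted at the root. This is clear at a leaf. Otherwise, condition also on $Z_c$ for all children $c$. Then $t_u$ is fixed and the $T_c$ are independent. By induction, the mean of $T_c$ is $\operatorname{sgn}Z_c(Y_{\operatorname{de}(c)})$ times the stated constant for $c$. Now integrate out the $Z_c$ by (4), in the reverse of the order in which the $R_c$ were applied. This proves the claim.

Finally, let $\zeta_u$ be $t_u$ times the signs $\tau$ on all tree edges at $u$. Then $\prod_{u\in S}\zeta_u=T_r$, and (3) gives the case $A=S$. For any other nonempty $A$, some tree edge has exactly one end in $A$, and its sign makes the mean zero.

If $\theta_S=0$, the tree is a star centered at $r$. The values of $Y$ are then only substituted into $h$, so finiteness is not used. ∎

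**Definition 10 (Atom).** Take $Y$ and $h$ as in Proposition 9, and Markov kernels $Q_v^+,Q_v^-$ from the values of $Y_v$ to those of $M_v$. Put $\bar Q_v=(Q_v^++Q_v^-)/2$ and $\tilde Q_v=(Q_v^+-Q_v^-)/2$, and require $\mathbb E\,\bar Q_v(Y_v,\cdot)=\mu_v$. The signed measure

$$\nu=\mathbb E\Big[h(Y)\bigotimes_{v\in S}\tilde Q_v(Y_v,\cdot)\Big]$$

is an *atom of order $k$ on $S$*. Its total variation norm is at most one.

**Proposition 11.** *Let $P$ be Markov to $D$. Let $\nu_\alpha$ be countably many atoms, of orders $k_\alpha$ on sets $S_\alpha$, and let $a_\alpha\ge0$. Suppose that $\kappa_S\mu_S=\sum_{\alpha:S_\alpha=S}a_\alpha\nu_\alpha$ for every connected $S$ with $|S|\ge2$. Suppose also that the weights*

$$w_\alpha=\frac\pi2\big(a_\alpha k_\alpha^{\theta_{S_\alpha}}\big)^{1/|S_\alpha|}$$

*satisfy $\sum_{\alpha:v\in S_\alpha}w_\alpha\le1$ for every $v$. Then every MCM over $D$ generates $P$.*

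*Proof.* Run the construction of Proposition 9 independently for each $\alpha$. Each vertex $v$ privately chooses at most one label $\alpha$ with $v\in S_\alpha$, taking $\alpha$ with probability $w_\alpha$. With no label, it draws $M_v$ from $\mu_v$. With label $\alpha$, it draws $M_v$ from $Q_v^{\zeta_v}(Y_v,\cdot)$, using the objects belonging to $\alpha$. This has the form in Proposition 4(1).

Condition on the labels, and let $A_\alpha$ be the set of vertices that chose $\alpha$. The different groups are independent. Write $Q_v^{\zeta_v}=\bar Q_v+\zeta_v\tilde Q_v$ and expand the product over $v\in A_\alpha$. By Proposition 9, the law of this group is

$$\mu_{A_\alpha}+\mathbf 1\{A_\alpha=S_\alpha\}\,\gamma_\alpha\nu_\alpha,\qquad\gamma_\alpha=(2/\pi)^{|S_\alpha|}k_\alpha^{-\theta_{S_\alpha}}.$$

For a finite set $\mathcal A$ of labels, the probability that $A_\alpha=S_\alpha$ for all $\alpha\in\mathcal A$ is $\prod_{\alpha\in\mathcal A}w_\alpha^{|S_\alpha|}$ if these sets $S_\alpha$ are disjoint. Otherwise it is zero. Since $w_\alpha^{|S_\alpha|}\gamma_\alpha=a_\alpha$, the law of $M$ is

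$$\sum_{\mathcal A\text{ with disjoint }S_\alpha}\ \Big(\bigotimes_{\alpha\in\mathcal A}a_\alpha\nu_\alpha\Big)\otimes\mu_{V\setminus\bigcup_{\alpha\in\mathcal A}S_\alpha}.$$

This converges absolutely, because $a_\alpha\le w_\alpha$ and $|\mathcal A|\le n$. Grouping the terms by their sets gives (1) for $S=V$. The law is therefore $P$. ∎

*Proof of Proposition 8(1) and of the lower bound.* For each $S$ with $\kappa_S\ne0$, take

$$Y_v\sim\mu_v,\qquad h=\kappa_S/\|\kappa_S\|_\infty,\qquad Q_v^+(y,\cdot)=\delta_y,\qquad Q_v^-(y,\cdot)=\mu_v.$$

Because $h$ is centered, the atom is $2^{-s}h\mu_S$. Its coefficient is thus $2^s\|\kappa_S\|_\infty$, and its weight is

$$w_S=\pi\big(k^{\theta_S}\|\kappa_S\|_\infty\big)^{1/s}.\tag{5}$$

So Proposition 11 applies when $\Lambda(P)\le1/\pi$. Proposition 6(3) gives $\Lambda(P^\eta)=\eta\Lambda(P)$, which proves part 1.

If $\|p-1\|_\infty\le\varepsilon\le k^{-\theta(D)}$, Proposition 6(2) gives $\Lambda(P)\le2^{n-1}\cdot2n\cdot(k^{\theta(D)}\varepsilon)^{1/n}$. This is at most $1/\pi$ for $\varepsilon=(\pi n2^n)^{-n}k^{-\theta(D)}$. ∎

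### 3.2 OPTIMALITY OF THE EXPONENT

We show that, at an accuracy slightly coarser than $k^{-\theta_S}$, MCMs over $D$ generate too few distributions. Identify laws on $[k]^S$ with their densities against the uniform law, and take $L^1$ and $L^2$ norms against that law. Let $\mathcal M_S$ be the set of $S$-marginals of laws on $[k]^V$ generated by some MCM over $D$. In this subsection $D$ is fixed, $k$ is large, and $b=\log_2k$. Constants depend only on $D$.

**Proposition 12.** *There is a set $\mathcal N$ of functions on $[k]^S$, with $\log|\mathcal N|=O(k^s/b)$, such that every member of $\mathcal M_S$ is within $L^2$ distance $b^{O(1)}k^{-\theta_S}$ of $\mathcal N$.*

*Proof.* Represent $f\in\mathcal M_S$ as in Proposition 4(2). Let $\phi(\lambda)$ be the density of the point mass at $M_S(\lambda)$. Then $\mathbb E\phi=f$ and $\|\phi(\lambda)\|_2^2=k^s$. Put

$$g=(m+2)\log_2b,\qquad J=(2\theta_S+s)\,b-sg.$$

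*Step 1: approximate $f$ by sampling the latents.* Take independent copies $\lambda_i^1,\lambda_i^2,\dots$ of each $\lambda_i$. Define weights on the positive integers by

$$\omega_0=\mathbf 1_{\{1\}},\qquad\omega_\ell=2^{-\ell}\mathbf 1_{[2^\ell]}-2^{-(\ell-1)}\mathbf 1_{[2^{\ell-1}]}\quad(\ell\ge1).$$

Thus $|\omega_\ell|=2^{-\ell}$ on $[2^\ell]$, and $\omega_\ell$ sums to zero if $\ell\ge1$. For $j\in\mathbb Z_{\ge0}^m$, write $|j|=\sum_ij_i$ and

$$\Delta_j=\sum_{t_1,\dots,t_m}\Big(\prod_i\omega_{j_i}(t_i)\Big)\,\phi(\lambda_1^{t_1},\dots,\lambda_m^{t_m}).$$

We may center $\phi$ in each coordinate $\lambda_i$ with $j_i\ge1$. This leaves $\Delta_j$ unchanged, because the corresponding weights sum to zero, and it does not increase $\mathbb E\|\phi\|_2^2$. Two distinct tuples $t$ of nonzero weight differ in such a coordinate, so their centered terms are orthogonal. Hence

$$\mathbb E\|\Delta_j\|_2^2\le k^s2^{-|j|}.$$

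The sum of the $\Delta_j$ over $\{0,\dots,L\}^m$ is the average of $\phi$ over the grid $[2^L]^m$. Grid points with no common coordinate give independent terms. So the mean squared distance of this average from $f$ is at most $m2^{-L}k^s$, which tends to zero. By Minkowski's inequality, some realization of the samples satisfies

$$\Big\|f-\sum_{|j|\le J}\Delta_j\Big\|_2\le k^{s/2}\sum_{\ell>J}(\ell+1)^{m-1}2^{-\ell/2}\le b^{O(1)}k^{-\theta_S}.$$

Let $\mathcal N$ consist of all the sums $\sum_{|j|\le J}\Delta_j$ that arise from any model and any realization. It remains to count them.

*Step 2: partition $S$ along small cuts.* Fix $j$ with $|j|\le J$. Say that $B\subseteq S$ *splits* $C_i$ if $C_i$ meets both $B$ and $S\setminus B$. Let $\operatorname{cut}(B)$ be the sum of $j_i$ over the cliques that $B$ splits. Call

- a vertex $v$ *light* if $\operatorname{cut}(\{v\})\le sb-g$;
- a set $B$ *cheap* if $\operatorname{cut}(B)+b|B|\le sb-g$.

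We claim that every vertex is light or lies in a cheap set. Suppose that $v$ does neither. Let $B_t$ be the ball of radius $t$ about $v$ in $D[S]$, and let $R<s$ be the largest distance from $v$. Distances from $v$ differ by at most one within a clique, so each clique is split by at most one ball. Therefore

$$\begin{aligned}J\ \ge\ \sum_{t=0}^{R-1}\operatorname{cut}(B_t)\ &>\ (sb-g)+\sum_{t=1}^{R-1}\big((s-|B_t|)b-g\big)\\&=\ b\Big(1+\sum_{u\in S}d_S(v,u)\Big)-Rg\ \ge\ J.\end{aligned}$$

The last step uses $\sum_ud_S(v,u)\ge2\theta_S+s-1$. This contradiction proves the claim.

Among families of cheap sets covering all vertices that are not light, choose one with least total size. The cut function is symmetric and submodular, so $F(B)=\operatorname{cut}(B)+b|B|$ satisfies

$$F(A\setminus B)+F(B\setminus A)\le F(A)+F(B).$$

If two members $A,B$ of the family intersected, one of these differences would be cheap, say $A\setminus B$. Replacing $A$ by it would preserve the union and reduce the total size. So the members are disjoint. We obtain a partition of $S$ into cheap sets and light singletons, which we fix as a function of $j$ alone.

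*Step 3: count.* We have

$$\Delta_j(x)=k^s\sum_t\prod_i\omega_{j_i}(t_i)\prod_{v\in S}\mathbf 1\{f_v(\lambda_i^{t_i}:v\in C_i)=x_v\}.$$

For a light singleton $v$, record the value of $f_v$ for every choice of $(t_i:v\in C_i)$. All the $C_i$ have at least two vertices, so this table has $2^{\operatorname{cut}(\{v\})}\le k^s2^{-g}$ entries. Each entry has $k$ possible values.

For a cheap block $B$, the indices $t_i$ with $C_i\subseteq B$ occur in no indicator outside $B$. Multiply the indicators of $B$ and sum out these indices against their weights. The result is a table indexed by $x_B$ and the indices of the cliques split by $B$. It has $k^{|B|}2^{\operatorname{cut}(B)}\le k^s2^{-g}$ entries. Each entry is a multiple of $2^{-|j|}$ in $[-1,1]$, so it has at most $2^{J+2}$ possible values.

These tables, at most $s$ in number, determine $\Delta_j$. There are at most $(J+1)^m$ choices of $j$, and $J=O(b)$. Hence

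$$\log_2|\mathcal N|\le(J+1)^m\cdot s\cdot k^s2^{-g}\cdot(J+2+b)=O(k^s/b).\qquad∎$$

Now let $q=\lfloor k/2\rfloor$, and let $\chi_a=\mathbf 1_{\{2a\}}-\mathbf 1_{\{2a-1\}}$ for $a\in[q]$. For a sign array $\xi\in\{\pm1\}^{[q]^S}$, put

$$H_\xi(x)=\sum_{a\in[q]^S}\xi_a\prod_{v\in S}\chi_{a_v}(x_v).$$

This function is centered and satisfies $|H_\xi|\le1$.

**Proposition 13.** *There is a constant $C$ such that the following holds whenever $Cb^Ck^{-\theta_S}\le\varepsilon\le1$. For all but a fraction $e^{-\Omega(k^s)}$ of the arrays $\xi$, the density $1+\varepsilon H_\xi$ has $L^1$ distance greater than $2^{-s-3}\varepsilon$ from every member of $\mathcal M_S$.*

*Proof.* Choose $C$ so that the accuracy in Proposition 12 is at most $2^{-s-3}\varepsilon$. The density of each exceptional array is then within $L^1$ distance $2^{-s-2}\varepsilon$ of a point of $\mathcal N$.

If two arrays differ in $d$ entries, their densities are at $L^1$ distance $2\varepsilon(2/k)^sd\ge2\varepsilon(2q)^{-s}d$. So two arrays assigned to the same point of $\mathcal N$ differ in at most $q^s/4$ entries. By Hoeffding's inequality, a Hamming ball of that radius contains a fraction at most $e^{-q^s/8}$ of all arrays. The exceptional fraction is therefore at most $|\mathcal N|e^{-q^s/8}=e^{-\Omega(k^s)}$. ∎

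*Proof of the upper bound in Proposition 8.* Since $\rho_k\le1$, we may assume that $\theta(D)>0$ and that $k$ is large. Choose $S$ with $\theta_S=\theta(D)$, which forces $s\ge4$. Take $\varepsilon=Cb^Ck^{-\theta_S}\le1/2$ and a non-exceptional array $\xi$.

Prescribe uniform marginals and the interactions

$$\kappa_S=\varepsilon H_\xi,\qquad\kappa_{\{u,v\}}=t\,\chi_1(x_u)\chi_1(x_v)\ \text{ for each edge }uv,$$

with all others of size at least two equal to zero. For small $t>0$, Proposition 6(1) gives a distribution that is Markov to $D$, has UDG exactly $D$, and satisfies $\|p-1\|_\infty\le2\varepsilon$. Its $S$-marginal tends to $1+\varepsilon H_\xi$ as $t\to0$. For small $t$, no MCM over $D$ generates it, so $\rho_k(\mathcal G)\le2\varepsilon$. ∎

### 3.3 CONSEQUENCES

Minimum ECCs now answer the minimality question for joint distributions.

**Proposition 14.** *Let $P$ on $[k]^V$ be Markov to its UDG $D$, and let $\eta\in(0,1]$ satisfy $\eta\Lambda(P)\le1/\pi$. Among MCMs over $D$ that generate $P^\eta$, the least number of latents is the least number of cliques in an ECC. Among those without edges between latents, the least number of edges is the least total size of an ECC.*

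*Proof.* In any MCM over $D$, the sets of measurement descendants of the latents form an ECC. If no edges join latents, the total size of this ECC is the number of edges. Conversely, by Proposition 8 the MCM of every ECC generates $P^\eta$. ∎

Every such $P$ admits some $\eta>0$, and $P^\eta$ has the same UDG as $P$. For finite-valued measurements, this recovers the guarantee of Markham and Grosse-Wentrup, and adds that all interactions of every order can be matched simultaneously, up to the known factors $\eta^{|S|}$.

**Proposition 15.** *Let $n\ge2$.*

1. *If $D$ has no induced path or cycle on four vertices, then $\theta(D)=0$. In that case, on arbitrary state spaces, every MCM over $D$ generates every $P$ that is Markov to $D$ and satisfies $\|p-1\|_\infty\le(\pi n2^n)^{-n}$. For all other graphs, $\theta(D)\ge1/2$ and $\rho_k\to0$.*
2. *We always have $\theta(D)\le\frac12\lfloor(n-2)^2/4\rfloor$, with equality for paths and cycles.*

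*Proof.* A connected graph with no induced path or cycle on four vertices has a vertex adjacent to all others (Wolk, 1965). Applying this to each $D[S]$ gives $\theta_S=0$. By the last sentence of Proposition 9, the proof of the lower bound then works on any state spaces. An induced path or cycle on four vertices has $\theta_S=1/2$. This proves 1.

For 2, root a spanning tree of $D[S]$ at a centroid. Its branches have sizes $s_i\le\lfloor s/2\rfloor$, with $\sum_is_i=s-1$. The sum of distances to the root is at most $\sum_is_i(s_i+1)/2$. By convexity, this is largest for two branches of sizes $\lfloor s/2\rfloor$ and $s-1-\lfloor s/2\rfloor$, when it equals $\lfloor s^2/4\rfloor$. Hence

$$2\theta_S\le\lfloor s^2/4\rfloor-s+1=\lfloor(s-2)^2/4\rfloor.$$

In a path or cycle on $n$ vertices, the least sum of distances from a vertex is exactly $\lfloor n^2/4\rfloor$. ∎

## 4 A MECHANISM-FINDING ALGORITHM AND ITS COMPLEXITY

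The proofs in Section 3.1 are constructive, so we can return the mechanisms along with the graph.

**Algorithm 1: constructing a minMCM and its mechanisms**

*Input:* the probability table of a distribution $P$ on $[k]^V$ that is Markov to its UDG.
*Output:* a number $\eta\in(0,1]$ and a functional model on a minMCM that generates $P^\eta$.

1. Compute the UDG $D$ and a minimum ECC, and create one latent for each clique.
2. Compute the interactions and $\Lambda(P)$. Set $\eta=1/\max\{1,\pi\Lambda(P)\}$.
3. For each connected $S$ with $|S|\ge2$ and $\kappa_S\ne0$, create the edge variables of Proposition 9. Store each in a latent whose clique covers its edge.
4. Give each measurement the mechanism of Proposition 11, with weights $\eta w_S$ from (5).

Step 1 is the NP-hard step already needed to find a minMCM. The remaining steps are polynomial in the size $k^n$ of the input, counting real arithmetic, elementary functions and elementary random draws at unit cost.

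Indeed, fixing $v\in S$ in (1) gives $\kappa_S=p_S-\sum_{v\in T\subsetneq S}\kappa_T\,p_{S\setminus T}$. All interactions can therefore be computed in $O(n(2k+1)^n)$ operations. One run of Proposition 9 takes $O(sk^s)$ operations, so one sample from the model takes $O(n(k+1)^n)$.

## 5 APPLICATION

### 5.1 TWO EARLIER EXAMPLES

The questionnaire example of Markham and Grosse-Wentrup (2020, Figure 1) has a triangle with a pendant edge as its UDG. Here $\theta(D)=0$. Its two latents therefore generate all Markov distributions within a fixed distance of independence, whatever the answer scale.

Their Figure 3 is a six-cycle with a chord between opposite vertices. From an end of the chord, three vertices are at distance one and two are at distance two, so $\theta_V=1$. Smaller sets have $\theta_S\le1$ by Proposition 15. The radius is thus $1/k$ up to logarithmic factors, and adding latents to the seven of the minMCM cannot improve the exponent.

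### 5.2 CONTINUOUS MEASUREMENTS

When $\theta(D)>0$, a bound on $\|p-1\|_\infty$ cannot suffice for continuous measurements. Smoothness takes the place of a bound on $k$.

We consider densities on $[0,1]^V$ with uniform marginals, that is, copula densities. For $\beta>0$, put $r=\lceil\beta\rceil-1$. The norm of $C^\beta$ controls all derivatives up to order $r$, and the Hölder constants of exponent $\beta-r$ of those of order $r$.

**Proposition 16.**

1. *If $\beta>\theta(D)$, there is $\varepsilon>0$ such that every MCM over $D$ generates every copula density that is Markov to $D$ and satisfies $\|p-1\|_{C^\beta}\le\varepsilon$.*
2. *If $0<\beta<\theta(D)$, there are smooth copula densities, Markov to $D$ and with UDG $D$, that have arbitrarily small $\|p-1\|_{C^\beta}$ and are generated by no MCM over $D$.*

*Proof.* Constants may depend on $D$ and $\beta$.

For 1, let $\varepsilon\le1$. Marginalization and multiplication are bounded operations on $C^\beta$, so (2) gives $\|\kappa_S\|_{C^\beta}=O(\varepsilon)$.

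Divide $[0,1]$ into $2^j$ equal cells, and place $r+1$ interior nodes at the same relative positions in each. This gives $k_j=(r+1)2^j$ nodes. Let $\ell_y$ be the Lagrange basis polynomial of the node $y$ on its cell $I_y$, extended by zero. There is a constant $L$ with $|\ell_y|\le L$ for all $j$ and $y$.

Let $\mathcal I_j$ be tensor product interpolation at these nodes. It is uniformly bounded and reproduces polynomials of degree at most $r$. By Taylor's theorem, $\|\kappa_S-\mathcal I_j\kappa_S\|_\infty=O(\varepsilon2^{-j\beta})$. Put $u_0=\mathcal I_0\kappa_S$ and $u_j=(\mathcal I_j-\mathcal I_{j-1})\kappa_S$ for $j\ge1$. Then, almost everywhere,

$$\kappa_S=\sum_{j\ge0}u_j,\qquad u_j(x)=\sum_yu_j(y)\prod_{v\in S}\ell_{y_v}(x_v),\qquad\|u_j\|_\infty=O(\varepsilon2^{-j\beta}).$$

For each nonzero $u_j$, let the $Y_v$ be uniform on the nodes and let $h=u_j/\|u_j\|_\infty$. Give $Q_v^\pm(y,\cdot)$ the densities

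$$\frac{2^j\mathbf 1_{I_y}+1}{2}\ \pm\ \frac{2^j}{2L}\Big(\ell_y-\int_0^1\ell_y\Big).$$

These are nonnegative and integrate to one, and the first term averages to one over $y$. We thus have an atom $\nu_{S,j}$ of order $k_j$. With $a_{S,j}=(2L(r+1))^s\|u_j\|_\infty$, the measure $a_{S,j}\nu_{S,j}$ has density $\prod_{v\in S}(I-E_v)u_j$. Because $\kappa_S$ is centered, these densities sum over $j$ to $\kappa_S$.

The weight of $\nu_{S,j}$ is $O\big((\varepsilon2^{-j(\beta-\theta(D))})^{1/n}\big)$. The weights therefore have total $O(\varepsilon^{1/n})$, and Proposition 11 applies for small $\varepsilon$.

For 2, choose $S$ with $\theta_S=\theta(D)$, and choose $\beta<\beta'<\theta_S$. Fix a smooth function $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$, $\psi(1-x)=-\psi(x)$, and mean $1/2$ on $(1/2,1)$. For $k=2q$, set

$$\kappa_S(x)=k^{-\beta'}\sum_{a\in[q]^S}\xi_a\prod_{v\in S}\psi(qx_v-a_v+1).$$

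This function is centered, and its $C^\beta$ norm is $O(k^{\beta-\beta'})$, which tends to zero. Binning each coordinate into $k$ equal cells turns the density $1+\kappa_S$ into $1+2^{-s}k^{-\beta'}H_\xi$. Since $\beta'<\theta_S$, Proposition 13 provides, for large $k$, an array $\xi$ for which this density is at positive distance from $\mathcal M_S$.

Add the interaction $t\,\psi(x_u)\psi(x_v)$ on each edge, with $t>0$ small enough, and apply Proposition 6(1). The resulting copula density is smooth, is Markov to $D$, has UDG $D$, and is as close to $1$ in $C^\beta$ as we wish. An MCM generating it would also generate its binned version, whose $S$-marginal lies outside $\mathcal M_S$. ∎

## 6 DISCUSSION

### 6.1 SCOPE AND POSSIBLE REFINEMENTS

The exponent in Proposition 8 is exact for every fixed graph, but we have not determined the logarithmic factor. The constant $(\pi n2^n)^{-n}$ is a crude worst-case bound, and for a given distribution the load is the more informative criterion. Even the load criterion is only sufficient, since a minMCM also generates many strongly dependent distributions. Proposition 16 leaves the case $\beta=\theta(D)>0$ open.

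### 6.2 FURTHER QUESTIONS

The distributions in our upper bound are generated by no MCM over $D$. One can instead assume that some MCM over $D$ generates $P$, and ask when a minimal one does. Our lower bound still applies, and Example 3 shows that the answer is not "always". The sharp threshold under that assumption remains open.

It would also be useful to allow directed edges between measurements. The dimension theorem of Evans (2018) covers that case, and we do not know which graph invariant then replaces $\theta(D)$.

## References

Amr, A., Palazuelos, C., and Villanueva, I. (2019). Optimal non-signalling violations via tensor norms. arXiv:1904.02071.

Becsi, P. and Hoban, M. J. (2026). Bounding classical and quantum correlations in Bayesian networks with quasiprobabilities. arXiv:2606.23372.

Degorre, J., Kaplan, M., Laplante, S., and Roland, J. (2008). The communication complexity of non-signaling distributions. arXiv:0804.4859.

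Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A):2623–2656.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901.

Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 14:103001.

Haji-Ali, A.-L., Nobile, F., and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 132:767–806.

Kim, D. S. and Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30.

Markham, A. and Grosse-Wentrup, M. (2020). Measurement dependence inducing latent causal models. *UAI*. arXiv:1910.08778.

Markham, A., Liu, M., Aragam, B., and Solus, L. (2023). Neuro-causal factor analysis. arXiv:2305.19802.

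Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N., and Brunner, N. (2019). Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287.

Streitberg, B. (1990). Lancaster interactions revisited. *Annals of Statistics*, 18:1878–1885.

Svitkina, Z. and Tardos, É. (2004). Min-max multiway cut. *APPROX*.

Textor, J., Idelberger, A., and Liśkiewicz, M. (2015). Learning from pairwise marginal independencies. *UAI*. arXiv:1508.00280.

Uchibori, Y., Zheng, A., Anshu, A., and Sikora, J. (2026). Randomness compression in communication networks. arXiv:2603.13197.

Wolk, E. S. (1965). A note on "The comparability graph of a tree". *Proceedings of the American Mathematical Society*, 16:17–20.
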